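\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\En}{\mathcal E}
\newcommand{\Ly}{\mathcal L}
\newcommand{\Di}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{D_{\mathrm{KL}}}
\renewcommand{\phi}{\varphi}

\title{Dual Training of Energy-Based Models Is Exact in Finite Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual training fits an energy-based model by running Langevin dynamics on a population of samples, while the energy is kept at its best response in a ball of shallow neural networks. The known convergence rates for entropy-regularized flows of this kind are exponential. We show that if the target energy lies strictly inside the ball, the population flow terminates: after a time that does not depend on the initialization, the distribution and the energy are exactly those of the target. This holds in both the feature-learning and the lazy regime, under a summability condition on the cost of representing high frequencies. ReLU networks satisfy the condition, and its critical exponent is sharp. With $N$ particles driven by independent noises at fixed temperature, a time independent of $N$ suffices to match the data more closely than $N$ independent samples would. For ReLU networks on the $d$-sphere the time-averaged error is at most $N^{-(d+3)/(2d+3)+o(1)}$.
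\end{abstract}

\section{Introduction}

An energy-based model (EBM) describes a distribution by a density proportional to $e^{-f}$. Fitting the energy $f$ by maximum likelihood requires samples from the current model, so training interleaves optimization with a sampler such as Langevin dynamics. For a fixed energy, a Langevin sampler started away from equilibrium never gets there. One therefore expects each further digit of accuracy to cost a further unit of training time.

Domingo-Enrich, Bietti, Gabri\'e, Bruna and Vanden-Eijnden \cite{dual} showed that maximum likelihood over a ball of shallow networks is dual to a problem over distributions, whose objective is an entropy plus a norm of the discrepancy from the data. The norm is not squared. They observed that, for this reason, a target whose energy lies in the ball is the exact minimizer at positive temperature \cite[App.~B]{dual}.

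We ask what the missing square does to the training dynamics. It turns out to make them stop at the target in finite time, although the temperature is constant and the drift is bounded. It also suppresses the Monte Carlo fluctuations of the particles.

\section{Problem setup and main results}

Let $\X$ be a compact connected smooth Riemannian manifold of dimension $d$ without boundary, and let $\tau$ be its normalized volume. We identify measures with their densities with respect to $\tau$ and write $\mu(f)=\int f\,d\mu$. The Gibbs measure of $f$ is $\nu_f\propto e^{-f}$. Let $\B$ be a symmetric, convex, compact subset of $C(\X)$ consisting of $L$-Lipschitz functions, and put
\[
\|\mu\|_*=\max_{f\in\B}\mu(f).
\]
Given a data distribution $\hat\nu$, the dual of maximum likelihood over $\beta\B$ is
\begin{equation}\label{eq:dual}
\min_{\nu}\ \KL(\nu\|\tau)+\beta\|\nu-\hat\nu\|_* .
\end{equation}
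We call its Wasserstein gradient flow the \emph{dual flow}:
\begin{align}
&\partial_t\nu_t=\Delta\nu_t+\nabla\cdot(\nu_t\nabla f_t),\qquad f_t\in\beta\B,\label{eq:FP}\\
&(\nu_t-\hat\nu)(f_t)=\beta\|\nu_t-\hat\nu\|_*\qquad\text{for a.e. }t.\label{eq:BR}
\end{align}
A solution consists of a weakly continuous curve of probability measures and a measurable curve of energies, with \eqref{eq:FP} understood in distributions. For a kernel ball this is the McKean--Vlasov equation of \cite[App.~C]{dual}, with time rescaled by $\beta$. For a Barron ball it is the idealized form of their regime $\alpha\gg1$, in which the neurons move much faster than the samples.

Throughout, the target is $\nu_\star=\nu_{f_\star}$, where
\[
f_\star\in\beta_0\B,\qquad \delta:=\beta-\beta_0>0.
\]
Our results are as follows.
\begin{itemize}
\item Let $A(k)$ be the norm needed to represent functions of frequency at most $k$, and suppose $\sum_j4^{-j}\log A(2^j)<\infty$. If $\hat\nu=\nu_\star$, every solution equals $\nu_\star$ from a fixed time $T$ on. For arbitrary data, the same $T$ gives an oracle inequality with no additive optimization error (Theorem~\ref{thm:main}).
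\item For features whose Fourier coefficients are $e^{-\kappa|k|^p}$, such a time exists if $p<2$ and does not exist if $p>2$ (Proposition~\ref{prop:sharp}).
\item After a time independent of $N$, the $N$-particle system has time-averaged discrepancy $O(N^{-\rho}\log^5N)$, with an explicit $\rho>1/2$ (Theorem~\ref{thm:particles}).
\end{itemize}

\textbf{Related work.}
No convergence rate for the dual flow is proved in \cite{dual}. For a smooth convex functional plus entropy, Chizat \cite{chizat} and Nitanda, Wu and Suzuki \cite{nws} proved exponential convergence. Noiseless flows of the squared maximum mean discrepancy (MMD) were studied in \cite{arbel}. Recent work gives exponential or polynomial rates for them, depending on the kernel \cite{cccf}, and an exponential rate up to a bias for a regularized version \cite{srmmd}. We know of no earlier finite-time result for mean-field Langevin dynamics or for EBM training.

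For smooth objectives, particle fluctuations occur on the scale $N^{-1/2}$ \cite{clt}, and the uniform-in-time bounds of \cite{crw} reach that scale after a time of order $\log N$. Rouault, Bardenet and Ma\"ida \cite{rbm} improve the tails of the MMD under kernel Gibbs measures, at the same scale. Faster rates are known for other constructions: kernel thinning \cite{thinning} and, for fixed integrands, stationary MMD points \cite{stationary}. Theorem~\ref{thm:particles} concerns the noisy training dynamics themselves, and it covers non-Hilbertian balls.

Several ideas in our proofs come from other fields. Nonsmooth gradient flows terminate under a suitable \L ojasiewicz inequality \cite{bdl,hm}, and interpolation inequalities give extinction times for singular diffusions \cite{gk}. Our summation over frequencies is modelled on the method of Lebeau and Robbiano \cite{lr} for controlling the heat equation. That equation can also be stabilized in finite time by a designed, time-dependent feedback \cite{cn}. Here the feedback is autonomous, bounded, and dictated by the likelihood.

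\section{Background}\label{sec:background}

\textbf{Notation.}
The norm of $L^p(\tau)$ is $\|\cdot\|_p$, and moments of random variables are written $\|\cdot\|_{L^r}$. For $w$ of mean zero, $\|w\|_{-1}=\sup\{w(g):\|\nabla g\|_2\le1\}$. Positive constants $c,C$ may change from line to line. They never depend on the data, the initialization or the number of particles.

\textbf{The spaces $\F_1$ and $\F_2$.}
Let $\phi_\theta(x)$ be a continuous feature, $L$-Lipschitz in $x$, with $\theta$ in a compact set $\Theta$. Following Bach \cite{bach}, the unit ball of the Barron space $\F_1$ consists of the functions $\int\phi_\theta\,d\gamma(\theta)$ with $\|\gamma\|_{\rm TV}\le1$. For the unit ball of the kernel space $\F_2$, one requires $\gamma$ to have a density of $L^2$ norm at most one with respect to a fixed probability measure. The second ball is contained in the first, and either can serve as $\B$. For $\F_2$, the discrepancy $\|\cdot\|_*$ is the MMD.

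\textbf{Fokker--Planck equations.}
We use the following classical facts on bounded measurable drifts \cite{aronson,bkrs}. Given $\nu_0$ and a measurable curve $f_t\in\beta\B$, equation \eqref{eq:FP} has a unique solution, and
\begin{equation}\label{eq:upper}
\nu_t\le C\max\{1,t^{-d/2}\}.
\end{equation}
For each $t_0>0$, the solution is H\"older continuous and bounded away from zero on $[t_0,\infty)\times\X$. The constants depend only on $t_0$, $\X$ and $\beta L$. Locally in $t>0$, we have $\nu\in L^2_tH^1$ and $\partial_t\nu\in L^2_tH^{-1}$.

\textbf{The heat semigroup.}
Let $P_u=e^{u\Delta}$. For $u$ in a bounded interval, its kernel is at most $Cu^{-d/2}$, and the following standard estimates hold for integers $q\ge1$ and $0\le s\le2q$:
\begin{gather}
|\nabla P_ug|^2\le CP_u|\nabla g|^2,\qquad
u^{1/2}\|\nabla P_ug\|_\infty+u^{3/2}\|\nabla\Delta P_ug\|_\infty\le C\|g\|_\infty,\label{eq:heat1}\\
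\|(I-P_u)^qg\|_2\le Cu^{s/2}\|g\|_{H^s},\qquad
\|(I-P_u)^qg\|_\infty\le Cu^{s/2}\|g\|_{C^s}.\label{eq:heat2}
\end{gather}
The operator $\nabla\Delta^{-1}$, taken to vanish on constants, is bounded on $L^\infty$.

\section{Finite-time recovery for $\F_1$- and $\F_2$-EBMs}\label{sec:finite}

Let $A:[1,\infty)\to[1,\infty)$ be nondecreasing. We call $A$ a \emph{representation cost} for $\B$ if the following holds for all $k$. Every combination $g$ of eigenfunctions of $-\Delta$ with eigenvalues at most $k^2$ and with $\|\nabla g\|_2\le1$ belongs to $A(k)\B$, up to an additive constant.

\begin{assumption}\label{ass:cost}
$\B$ has a representation cost with $\sum_{j\ge0}4^{-j}\log A(2^j)<\infty$.
\end{assumption}

For example, let $\X$ be a submanifold of the closed unit ball of a Euclidean space, and let $\phi_\theta(x)=\langle(x,1),\theta\rangle_+^m$ with $m\ge1$ an integer and $\theta$ uniform on the unit sphere. For $s$ large enough, the $\F_2$ norm of a function on the ball is at most a multiple of its $C^s$ norm \cite[Prop.~5]{bach}. By smooth extension and elliptic regularity, $A$ is polynomial, for $\F_2$ and hence for $\F_1$. Much smoother classes are also allowed. The Gaussian kernel restricted to $\mathbb S^d$ has eigenvalue at least $e^{-Cl\log(l+1)}$ on harmonics of degree $l\ge1$ \cite{mny}, so $\log A(k)=O(k\log k)$.

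We shift the objective \eqref{eq:dual} by a constant and write it as
\[
\En(\nu)=\KL(\nu\|\nu_\star)+\beta\|\nu-\hat\nu\|_*-(\nu-\hat\nu)(f_\star).
\]
Since $f_\star\in\beta_0\B$,
\begin{equation}\label{eq:coercive}
\En(\nu)\ge\KL(\nu\|\nu_\star)+\delta\|\nu-\hat\nu\|_* .
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:cost} hold, and set
\[
T=C\Big(1+\log_+\frac1\delta+\sum_{j\ge0}4^{-j}\log A(2^j)\Big),
\]
where $C$ is a sufficiently large constant depending only on $\X$ and $\beta L$. For all probability measures $\hat\nu$ and $\nu_0$, the dual flow has a solution, and every solution satisfies
\[
\En(\nu_t)\le2\min\En\qquad\text{for all }t\ge T.
\]
If $\hat\nu=\nu_\star$, then $\nu_t=\nu_\star$ for all $t\ge T$, and $f_t=f_\star$ up to an additive constant for a.e.\ $t\ge T$.
\end{theorem}

The proof is in Appendix~\ref{app:finite}. Informally, the norm in \eqref{eq:coercive} is linear in the error while the entropy is quadratic. Once $\En$ is below about $A(k)^{-2}$, the error therefore has very little content at frequencies under $k$, and what remains is dissipated at rate $k^2$. The rate increases as the error decreases, and Assumption~\ref{ass:cost} makes the durations of the successive stages summable.

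When $\nu_t=\hat\nu$, condition \eqref{eq:BR} holds for every energy. It is thus part of the conclusion that the flow stays at the target and selects $f_\star$. Some condition on $\beta$ is needed: if $\nu_\star$ has no energy in $\beta\B$, then by \eqref{eq:diss} below no solution equals $\nu_\star$ on a time interval.

\section{Limits on the smoothness of the features}\label{sec:sharp}

Universality of the features is not enough for Theorem~\ref{thm:main}. On the circle $\X=\Theta=\mathbb R/2\pi\mathbb Z$ with the uniform measure, consider
\[
\phi_\theta(x)=\sum_{k\in\mathbb Z}e^{-\kappa|k|^p}e^{ik(x-\theta)},\qquad\kappa,p>0.
\]
Let $\B$ be the unit ball of $\F_1$ or $\F_2$, let $\hat\nu=\nu_\star=\tau$, and let $\beta>0$. Denote by $T^*$ the infimum of the times at which all solutions, from all initializations, equal $\tau$.

\begin{proposition}\label{prop:sharp}
If $p<2$, then $T^*<\infty$. If $p>2$, then $T^*=\infty$. If $p=2$, then $T^*\ge\kappa$ for every $\beta$, and all solutions satisfy $\En(\nu_t)\le C\exp(-e^{ct})$ for $t\ge1$.
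\end{proposition}

The proof is in Appendix~\ref{app:sharp}. The borderline case $p=2$ is the periodized Gaussian used in the PDE simulations of \cite{dual}.

\section{Finitely many particles and samples}\label{sec:particles}

The particle version of the dual flow is
\begin{equation}\label{eq:particles}
dX^i_t=-\nabla_iU(X_t)\,dt+\sqrt2\,dW^i_t,\qquad
U(x)=\beta N\Big\|\frac1N\sum_{i=1}^N\delta_{x_i}-\hat\nu\Big\|_*,
\end{equation}
that is, the diffusion on $\X^N$ with generator $\Delta-\nabla U\cdot\nabla$. For $\F_2$ this is the system of \cite[App.~C]{dual}. The function $U$ is $\beta L$-Lipschitz in each variable, so Girsanov's theorem gives a unique weak solution, whose law has a density at positive times. We write $\nu^N_t$ for its empirical measure. The next assumption allows the features to have kinks.

\begin{assumption}\label{ass:features}
$\B$ is contained in the unit ball of $\F_1$, the set $\Theta$ is a compact subset of a Euclidean space, and $\phi$ is Lipschitz in $(x,\theta)$. Moreover:
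\begin{enumerate}
\item[(i)] For some $a\ge1$, the family $(\phi_\theta)$ is bounded in $H^a\cap C^{a-1}$.
\item[(ii)] For every $\eta\in(0,\frac12)$, the set $\Theta$ can be split into at most $\eta^{-C}$ Borel cells with the following property. Each cell has a Borel vector field $v$ with $|v|\le L$ and a Borel set $D$ with $\tau(D)\le\eta$, such that for all $\theta$ in the cell, $\phi_\theta$ is differentiable outside $D$ and $|\nabla\phi_\theta-v|\le\eta$ there.
\end{enumerate}
\end{assumption}

Condition (ii) holds with $D=\emptyset$ if $\nabla\phi_\theta$ is H\"older in $\theta$. For the ReLU on $\mathbb S^d$, take cells of diameter $c\eta^2$ and let $D$ be a slab of width $O(c\eta^2)$ containing their kinks. The map $g\mapsto g_+$ is bounded on $H^s$ for $0\le s<3/2$ \cite{bm}, so the $m$th power of the ReLU satisfies (i) for every $1\le a<m+\frac12$. Put
\[
\rho=\frac{d+2a}{2d+2a}>\frac12 .
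\]

\begin{theorem}\label{thm:particles}
Let Assumptions~\ref{ass:cost} and~\ref{ass:features} hold. There are $T'$ and $C$ with the following property. Let $N\ge2$, and let $\hat\nu$ be either $\nu_\star$ or the empirical measure of $n\ge N$ independent samples from $\nu_\star$. Then for every initial configuration, which may depend on the data, and every $t\ge T'$,
\[
\E\int_t^{t+1}\|\nu^N_s-\hat\nu\|_*\,ds\le CN^{-\rho}\log^5N .
\]
\end{theorem}

For ReLU networks on $\mathbb S^d$, in either regime, the bound is $N^{-(d+3)/(2d+3)+o(1)}$. For smooth features satisfying Assumption~\ref{ass:cost} it is $N^{-1+o(1)}$. Independent samples from the true model have error of order $N^{-1/2}$. The distance from the particles to $\nu_\star$ includes the sampling error $n^{-1/2}$ of the data, so they beat independent samples in that distance too when $n\gg N$.

The same estimates give a statistical form of Theorem~\ref{thm:main}.

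\begin{corollary}\label{cor:stat}
Let Assumptions~\ref{ass:cost} and~\ref{ass:features} hold, and let $\hat\nu$ be the empirical measure of $n\ge2$ independent samples from $\nu_\star$. With $T$ as in Theorem~\ref{thm:main}, the dual flow satisfies
\[
\E\sup_{t\ge T}\KL(\nu_t\|\nu_\star)\le Cn^{-\rho}\log^3n .
\]
\end{corollary}

The dimension-free guarantee of \cite{ebm} for the maximum likelihood estimator is of order $n^{-1/2}$. A faster rate in fixed dimension is to be expected from localization, and $(d+3)/(2d+3)$ is the minimax exponent for regression over the ReLU Barron ball \cite{pn}. The point of the corollary is that the training time does not grow with $n$ and that no early stopping is needed. Both results are proved in Appendix~\ref{app:particles}.

\section{Discussion and outlook}

Taking the radius $\beta$ larger than the norm of the target does not change the population minimizer, but the slack has a strong effect on training. It lets the energy overcorrect, which removes both the transient and most of the sampling noise in bounded time.

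The results have limits. They are in continuous time and assume an exact best response, which for $\F_1$ is a nonconvex problem over one neuron. The constants can be exponentially large in $\beta L$ and depend on the dimension, so we do not claim to remove metastability. Theorem~\ref{thm:particles} bounds averages over unit time windows, and we have not proved a matching lower bound. We also leave open whether the flow terminates when $p=2$ in Proposition~\ref{prop:sharp}, or when $\beta$ equals the norm of the target.

\appendix

\section{Proofs of Section~\ref{sec:finite}}\label{app:finite}

Splitting a mean-zero $w\in L^2$ at the eigenvalue $k^2$ gives
\begin{equation}\label{eq:interp}
\|w\|_{-1}^2\le k^{-2}\|w\|_2^2+A(k)^2\|w\|_*^2 .
\end{equation}
Indeed, the $H^{-1}$ norm of the low-frequency part is the supremum of $w(g)$ over the functions $g$ in the definition of $A(k)$.

\medskip\noindent\textbf{\textit{Proof of Theorem~\ref{thm:main}.}}
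Existence follows from Lemma~\ref{lem:compact} below. Fix any solution.

\emph{Step 1: dissipation.} On compact subintervals of $(0,\infty)$, the curve $\nu_t$ is absolutely continuous in $H^{-1}$. Since $\B$ is bounded in $H^1$, the function $t\mapsto\|\nu_t-\hat\nu\|_*$ is absolutely continuous too. Let $t$ be a time at which both are differentiable and \eqref{eq:BR} holds. The function
\[
s\mapsto\beta\|\nu_s-\hat\nu\|_*-(\nu_s-\hat\nu)(f_t)
\]
is nonnegative and vanishes at $s=t$. Hence $\frac d{dt}\beta\|\nu_t-\hat\nu\|_*=\langle\partial_t\nu_t,f_t\rangle$. The usual chain rule applies to the entropy, because $\nu$ is bounded above and below and lies in $L^2_tH^1\cap H^1_tH^{-1}$. So $\En_t:=\En(\nu_t)$ is locally absolutely continuous, and
\begin{equation}\label{eq:diss}
-\dot\En_t=\int|\nabla(\log\nu_t+f_t)|^2\,d\nu_t\qquad\text{for a.e. }t>0.
\end{equation}

\emph{Step 2: convexity.} Suppose $\nu$ is bounded above and below, and $f$ maximizes $(\nu-\hat\nu)(\cdot)$ over $\beta\B$. For every probability measure $\nu'$, the inequalities $\KL(\nu'\|\nu)\ge0$ and $\beta\|\nu'-\hat\nu\|_*\ge(\nu'-\hat\nu)(f)$ give
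\begin{equation}\label{eq:convex}
\En(\nu)-\En(\nu')\le(\nu-\nu')(\log\nu+f).
\end{equation}
Let $f^\circ$ maximize the log-likelihood $-\hat\nu(f)-\log\tau(e^{-f})$ over $\beta\B$, and let $\nu^\circ=\nu_{f^\circ}$. The first-order condition says that $f^\circ$ maximizes $(\nu^\circ-\hat\nu)(\cdot)$. As $\log\nu^\circ+f^\circ$ is constant, \eqref{eq:convex} shows that $\nu^\circ$ minimizes $\En$. This is the duality of \cite{dual} in our setting. Write $\En^\circ=\En(\nu^\circ)$.

\emph{Step 3: an increasing rate.} Let $t\ge1$ and $w=\nu_t-\nu^\circ$. The densities $\nu_t$, $\nu^\circ$ and $\nu_\star$ take values in a fixed interval $[c,C]$, on which $x\log x$ is strongly convex. Applying \eqref{eq:coercive} to $\nu_t$ and to $\nu^\circ$, and using $\En^\circ\le\En_t$, we obtain
\[
\|w\|_2^2\le C\En_t,\qquad\|w\|_*\le2\En_t/\delta .
\]
Thus $\|w\|_{-1}^2\le C\En_t$ always. By \eqref{eq:interp},
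\[
\|w\|_{-1}^2\le Ck^{-2}\En_t\qquad\text{whenever }\En_t\le e_k:=\frac{\delta^2}{k^2A(k)^2}.
\]
On the other hand, \eqref{eq:diss}, \eqref{eq:convex} and $\nu_t\ge c$ give
\[
(\En_t-\En^\circ)^2\le C\,(-\dot\En_t)\,\|w\|_{-1}^2 .
\]
Therefore, at almost every $t\ge1$ with $\En_t>2\En^\circ$,
\[
\dot\En_t\le-c\En_t,\qquad\text{and}\qquad\dot\En_t\le-ck^2\En_t\quad\text{if }\En_t\le e_k .
\]

\emph{Step 4: summation.} We have $\En_1\le C$, and $\En_t$ is nonincreasing. Unless it first reaches $2\En^\circ$, it falls to $e_1$ within time $C\log_+(C/e_1)$. It then passes from $e_{2^j}$ to $e_{2^{j+1}}$ within time
\[
C4^{-j}\log(e_{2^j}/e_{2^{j+1}})\le C4^{-j}\log\big(2A(2^{j+1})\big).
\]
So for any representation cost and any integer $l\ge0$,
\begin{equation}\label{eq:stages}
\En_t\le\max\{2\En^\circ,e_{2^l}\}\qquad\text{for }t\ge C\Big(1+\log_+\frac1\delta+\sum_{j=0}^l4^{-j}\log A(2^j)\Big).
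\end{equation}
Letting $l\to\infty$ proves the first claim. If $\hat\nu=\nu_\star$, then $\En^\circ=0$, and \eqref{eq:coercive} gives $\nu_t=\nu_\star$ for $t\ge T$. Then \eqref{eq:diss} gives $\nabla f_t=\nabla f_\star$ for a.e.\ $t\ge T$. \qed

\medskip
For a solution of \eqref{eq:FP} on $[0,S]$, define its \emph{gap} relative to $\hat\nu$ as
\[
\int_0^S\big[\beta\|\nu_t-\hat\nu\|_*-(\nu_t-\hat\nu)(f_t)\big]\,dt\ge0 .
\]

\begin{lemma}\label{lem:compact}
Let $(\nu^j,f^j)$ solve \eqref{eq:FP} on $[0,S]$, with gaps relative to $\hat\nu$ tending to zero. Then a subsequence of $\nu^j$ converges to a solution of the dual flow, uniformly on $[0,S]$ in the Wasserstein distance $W_1$ and locally uniformly on $(0,S]\times\X$. In particular, the dual flow has a global solution from every initialization.
\end{lemma}

\begin{proof}
We have $|\frac d{dt}\nu^j_t(g)|\le C\|g\|_{C^2}$. Together with the H\"older bounds and the Arzel\`a--Ascoli theorem, this gives a subsequence converging in both senses to a curve $\nu$. Along a further subsequence, $f^j\rightharpoonup f$ in $L^2(0,S;H^1)$. Since $\beta\B$ is convex and closed, $f_t\in\beta\B$ for a.e.\ $t$.

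The products $\nu^j\nabla f^j$ and $\nu^jf^j$ converge weakly on $[t_0,S]\times\X$ for every $t_0>0$, and their mass on $[0,t_0]\times\X$ is $O(t_0)$. Hence $(\nu,f)$ solves \eqref{eq:FP}. Also $\int\hat\nu(f^j_t)\,dt\to\int\hat\nu(f_t)\,dt$, because the energies are uniformly Lipschitz and $\hat\nu$ is a $W_1$-limit of smooth densities. Finally, $\|\nu^j_t-\nu_t\|_*\le LW_1(\nu^j_t,\nu_t)$. So the limit has gap zero, which is \eqref{eq:BR}.

For existence, divide $[0,S]$ into intervals of length $S/j$. On each one, freeze $f$ at a best response to the measure at the left endpoint. By equicontinuity the gaps tend to zero. Solutions on consecutive intervals of length $S$ can be concatenated.
\end{proof}

\section{Proofs of Section~\ref{sec:sharp}}\label{app:sharp}

\noindent\textbf{\textit{Proof of Proposition~\ref{prop:sharp}.}}
The $\F_2$ ball is $\{f:\sum_ke^{2\kappa|k|^p}|\hat f_k|^2\le1\}$, so $A(k)=e^{\kappa k^p}$ is a representation cost for both balls. For $p<2$, apply Theorem~\ref{thm:main} with $\beta_0=0$. For $p=2$, \eqref{eq:stages} gives $\En_t\le\beta^2\exp(-2\kappa4^l)$ for $t\ge C(l+1)$, which is the doubly exponential bound.

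For the lower bounds, let $p\ge2$ and $\nu_0=1+\cos Kx$, with $K$ a positive integer. The ball is convex and translation invariant. Averaging translates shows that a $2\pi/K$-periodic measure has a $2\pi/K$-periodic best response. The construction in Lemma~\ref{lem:compact} therefore gives a solution in which $\nu_t$ and $f_t$ have this period. In particular,
\[
\|f_t'\|_\infty\le\beta\sum_{|k|\ge K}|k|e^{-\kappa|k|^p}\le CKe^{-\kappa K^p}.
\]
The function $y(t)=\int\cos Kx\,d\nu_t$ satisfies $y(0)=\frac12$ and $\dot y\ge-K^2y-CK^2e^{-\kappa K^p}$. Thus
\[
y(t)\ge\tfrac12e^{-K^2t}-Ce^{-\kappa K^p},
\]
and $\nu_t\ne\tau$ for $t<\kappa K^{p-2}-K^{-2}\log(2C)$. Let $K\to\infty$. \qed

\section{Proofs of Section~\ref{sec:particles}}\label{app:particles}

We may assume that $N$ is large. Let $f_t\in\beta\B$ be a best response to $\nu_t^N$, chosen as a Borel function of the configuration and the data. Let $\bar\nu_t$ solve the linear equation \eqref{eq:FP} with this random curve of energies and with $\bar\nu_0=\nu^N_0$. It is adapted and satisfies the bounds of Section~\ref{sec:background}. Define
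\[
\xi_t=\nu^N_t-\bar\nu_t,\qquad\chi=\hat\nu-\nu_\star,\qquad\zeta_t=\xi_t-\chi .
\]
With $b^i_t=\nabla_iU(X_t)$, define for vector fields $V$
\[
J_t(V)=\frac1N\sum_ib^i_t\cdot V(X^i_t)-\bar\nu_t(\nabla f_t\cdot V).
\]
It\^o's formula gives, for smooth $g$,
\begin{equation}\label{eq:xi}
d\xi_t(g)=\big[\xi_t(\Delta g)-J_t(\nabla g)\big]dt+\frac{\sqrt2}N\sum_i\nabla g(X^i_t)\cdot dW^i_t .
\end{equation}
Fix an integer $q\ge a/2$, and put
\[
K=N^{1/(2d+2a)},\qquad\Pi=I-(I-P_{K^{-2}})^{q+1},\qquad r=4\lceil\log N\rceil,\qquad\lambda=N^{-\rho}\log^3N .
\]
Then $K^d/N=K^{-a}/\sqrt N=N^{-\rho}$ and $K^2\le\sqrt N$. The filter $\Pi$ is a linear combination of $P_{K^{-2}},\dots,P_{(q+1)K^{-2}}$ and acts on measures by duality. We collect the error terms in
\[
R_t=\|\Pi\xi_t\|_2^2+\|\Pi\chi\|_2^2+\sup_{\|\Delta\psi\|_2\le1}J_t(\nabla\Pi\psi)^2
+\|(I-\Pi)\xi_t\|_*+\|(I-\Pi)\chi\|_*+N^{-\rho}.
\]
Lemmas~\ref{lem:noise} and~\ref{lem:R} below show that, for every fixed $S$,
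\begin{equation}\label{eq:errors}
\big\|\|\zeta_t\|_*\big\|_{L^r}\le\frac{C_S\log N}{\sqrt N}\quad(0<t\le S),\qquad
\|R_t\|_{L^{r/2}}\le C_S\lambda\quad(2\le t\le S).
\end{equation}

\medskip\noindent\textbf{\textit{Proof of Theorem~\ref{thm:particles}.}}
\emph{Step 1: a Lyapunov function.} For $t\ge2$, let
\[
w_t=\bar\nu_t-\nu_\star+\Pi\zeta_t,\qquad\text{so that}\qquad\nu^N_t-\hat\nu=w_t+(I-\Pi)\zeta_t .
\]
Let $\psi_t$ be the mean-zero solution of $-\nabla\cdot(\nu_\star\nabla\psi_t)=w_t$, and put
\[
\Ly_t=\frac12\int|\nabla\psi_t|^2d\nu_\star,\qquad\Di_t=\|w_t\|_2^2+\|w_t\|_* .
\]
The quantity $\sqrt{2\Ly}$ is a Hilbert norm of $w$, equivalent to $\|w\|_{-1}$. Since $\Delta\psi=\nabla f_\star\cdot\nabla\psi-w/\nu_\star$, we also have $\|\Delta\psi\|_2\le C\|w\|_2$.

Write $\bar\nu_t=(1+u_t)\nu_\star$ and $h_t=f_t-f_\star$. Equation \eqref{eq:FP} reads $\partial_t\bar\nu=\nabla\cdot(\nu_\star\nabla u+\nu_\star(1+u)\nabla h)$. The process $w_t$ is a continuous semimartingale in $H^{-1}$. By It\^o's formula and \eqref{eq:xi},
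\[
d\Ly=\Big[-w(u)-w(h)-\int u\,\nabla h\cdot\nabla\psi\,d\nu_\star+(\Pi\xi)(\Delta\psi)-J(\nabla\Pi\psi)+Q\Big]dt+dM,
\]
where $Q$ is the It\^o correction and $dM=\frac{\sqrt2}N\sum_i\nabla\Pi\psi(X^i)\cdot dW^i$. By \eqref{eq:heat1} and the kernel bound, $\|\nabla\Pi g\|_\infty^2\le CK^d\|\nabla g\|_2^2$ for all $g$. Hence
\[
Q\le CN^{-\rho},\qquad d\langle M\rangle\le CN^{-\rho}\Ly\,dt .
\]
We bound the other terms using $\nu_\star u=w-\Pi\zeta$, the bound $|\nabla h|\le2\beta L$, and the best-response inequality $(\nu^N-\hat\nu)(h)\ge\delta\|\nu^N-\hat\nu\|_*$:
\begin{gather*}
w(u)\ge c\|w\|_2^2-CR,\qquad w(h)\ge\delta\|w\|_*-CR,\\
\Big|\int u\,\nabla h\cdot\nabla\psi\,d\nu_\star\Big|\le C(\|w\|_2+\sqrt R)\sqrt{\Ly},\qquad
|(\Pi\xi)(\Delta\psi)|+|J(\nabla\Pi\psi)|\le C\sqrt R\,\|w\|_2 .
\end{gather*}
Young's inequality now gives $d\Ly\le(-c\Di+C\Ly+CR)\,dt+dM$.

\emph{Step 2: the dissipation dominates near zero.} Define
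\[
\Gamma(x)=\sup_{k\ge1}\min\{k^2x,\ \sqrt x/A(k)\}.
\]
By \eqref{eq:interp}, $\Ly\le C(k^{-2}\Di+A(k)^2\Di^2)$ for all $k$, so $\Di\ge c\Gamma(\Ly)$. The function $\Gamma$ is nondecreasing and $\Gamma(x)/x$ is nonincreasing, so $\Gamma$ is continuous on $(0,\infty)$. Moreover, $\Gamma(x)\ge k^2x$ for $x\le x_k:=k^{-4}A(k)^{-2}$. Thus $\Gamma(x)/x\to\infty$ as $x\to0$, and
\[
\int_{x_{2k}}^{x_k}\frac{dx}{\Gamma(x)}\le k^{-2}\log\big(16A(2k)^2\big).
\]
By Assumption~\ref{ass:cost}, the concave function $\Psi(x)=\int_0^xdy/\Gamma(y)$ is finite. We can choose $\ell,c_1>0$ such that, while $\Ly\le\ell$,
\begin{equation}\label{eq:local}
d\Ly\le\big(-c_1\Di-c_1\Gamma(\Ly)+CR\big)dt+dM,\qquad\Gamma(\Ly)\ge\Ly .
\end{equation}
These constants do not depend on a time horizon. With $T$ from Theorem~\ref{thm:main}, set
\[
T_0=\max\{T,2\},\qquad T'=T_0+\frac{\Psi(\ell)+2}{c_1},\qquad S=T'+1 .
\]

\emph{Step 3: entering the region $\Ly\le\ell$ and staying there.} By Lemma~\ref{lem:compact} and Theorem~\ref{thm:main}, for every $\varepsilon>0$ there is $\varepsilon'>0$ with the following property. Any solution of \eqref{eq:FP} on $[0,T_0]$ with gap at most $\varepsilon'$ relative to $\nu_\star$ is uniformly within $\varepsilon$ of $\nu_\star$ at time $T_0$. Otherwise, a subsequential limit would be a dual flow that has not reached $\nu_\star$ at time $T_0$.

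Since $f_t$ maximizes $(\bar\nu_t-\nu_\star+\zeta_t)(\cdot)$, the gap of $(\bar\nu,f)$ is at most $2\beta\int_0^{T_0}\|\zeta_t\|_*\,dt$. Also $\|\Pi\zeta_{T_0}\|_2^2\le2R_{T_0}$. Markov's inequality and \eqref{eq:errors} give $\mathbb P(\Ly_{T_0}>\ell/2)\le C\lambda$.

Let $\sigma_+=\inf\{t\ge T_0:\Ly_t\ge\ell\}$, and normalize $M_{T_0}=0$. If $\Ly_{T_0}\le\ell/2$ and $\sigma_+\le S$, then \eqref{eq:local} implies
\[
C\int_{T_0}^SR_t\,dt+M_{\sigma_+\wedge S}\ge\ell/2 .
\]
The first term has mean at most $C\lambda$, and the second has second moment at most $C\lambda$. Hence $\mathbb P(\sigma_+\le S)\le C\lambda$.

\emph{Step 4: reaching the noise level.} Let $\lambda'=\lambda\log^2N$ and $\sigma_-=\inf\{t\ge T_0:\Ly_t\le\lambda'\}$. Before $\sigma_+\wedge\sigma_-$, the concavity of $\Psi$ and \eqref{eq:local} give
\[
d\Psi(\Ly)\le\frac{d\Ly}{\Gamma(\Ly)}\le\Big(-c_1+\frac{CR}{\lambda'}\Big)dt+d\widetilde M,\qquad
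d\langle\widetilde M\rangle\le\frac{C\,dt}{\log^2N}.
\]
Here $\widetilde M=\int_{T_0}dM/\Gamma(\Ly)$, stopped at $\sigma_+\wedge\sigma_-$. If $\sigma_+\wedge\sigma_->T'$, the choice of $T'$ forces
\[
\frac C{\lambda'}\int_{T_0}^{T'}R_t\,dt+\widetilde M_{T'}\ge2 .
\]
By \eqref{eq:errors} and the exponential martingale inequality, this has probability at most
\[
(C/\log^2N)^{r/2}+e^{-c\log^2N}\le C/N .
\]

\emph{Step 5: conclusion.} The event $G=\{\sigma_-\le T',\ \sigma_+>S\}$ thus has probability at least $1-C\lambda$. The larger event $\{\sigma_-\le T',\ \sigma_-<\sigma_+\}$ is determined at time $\sigma_-$. Integrating \eqref{eq:local} on it from $\sigma_-$ to $\sigma_+\wedge S$ and taking expectations, we get
\[
c_1\,\E\Big[\mathbf 1_G\int_{T'}^S\Di_t\,dt\Big]\le\lambda'+C\lambda .
\]
We have $\|\nu^N_t-\hat\nu\|_*\le\Di_t+R_t$, and this discrepancy is always bounded by a constant. This proves the theorem for $t=T'$. The initial configuration was arbitrary and could depend on the data, so restarting at time $t-T'$ proves it for all $t\ge T'$. \qed

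\medskip
It remains to prove \eqref{eq:errors}. The difficulty is that $f_t$ depends discontinuously on the particles, which rules out the usual coupling with independent copies. We use only that $f_t$ is a mixture of features, together with a consequence of the choice of $r$:
\begin{equation}\label{eq:max}
\Big\|\max_{j\le N^C}|Y_j|\Big\|_{L^r}\le C'\max_j\|Y_j\|_{L^r}.
\end{equation}
From now on, constants may depend on $S$.

\begin{lemma}\label{lem:noise}
Condition on the data and the initial configuration. For $0<t\le S$, and for deterministic bounded Borel functions $g$ and vector fields $V$,
\[
\|\xi_t(g)\|_{L^r}\le\frac{C\log N}{\sqrt N}\|g\|_\infty,\qquad
\|J_t(V)\|_{L^r}\le C\Big(\frac{\log N}{\sqrt N}+\mathbf 1_{t<1/N}\Big)\|V\|_\infty .
\]
\end{lemma}

\begin{proof}
Let $m(t)=\sup_{\|g\|_\infty\le1}\|\xi_t(g)\|_{L^r}\le2$. Since $X_t$ and $\bar\nu_t$ have densities, the supremum is the same over smooth $g$ as over Borel $g$.

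\emph{The flux.} Apply Assumption~\ref{ass:features}(ii) with $\eta=N^{-1-d/2}$, and let $(v_\theta,D_\theta)$ be the pair attached to the cell of $\theta$. Write $f_t=\int\phi_\theta\,d\gamma$ with $\|\gamma\|_{\rm TV}\le\beta$, and set
\[
\bar v=\int v_\theta\,d\gamma,\qquad e=\int(\eta+2L\mathbf 1_{D_\theta})\,d|\gamma| .
\]
By Fatou's lemma, every limit point of the difference quotients of $f_t$ at $x$ in a unit direction $z$ is within $e(x)$ of $\bar v(x)\cdot z$. In particular, $|\nabla f_t-\bar v|\le e$ almost everywhere.

Almost surely, $U$ is differentiable at $X_t$. Also $U(x)\ge\sum_if_t(x_i)-N\hat\nu(f_t)$, with equality at $x=X_t$. Hence $b^i_t\cdot z\ge\bar v(X^i_t)\cdot z-e(X^i_t)$ for every unit $z$, that is, $|b^i_t-\bar v(X^i_t)|\le e(X^i_t)$. It follows that
\[
|J_t(V)|\le\beta\max_{(v,D)}\Big\{|\xi_t(v\cdot V)|+\|V\|_\infty\big(2\eta+2L|\xi_t(D)|+4L\bar\nu_t(D)\big)\Big\},
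\]
where the maximum is over the cells. By \eqref{eq:upper}, $\bar\nu_t(D)\le C/N$ for $t\ge1/N$. So \eqref{eq:max} gives
\begin{equation}\label{eq:flux}
\|J_t(V)\|_{L^r}\le C\big(m(t)+N^{-1}+\mathbf 1_{t<1/N}\big)\|V\|_\infty .
\end{equation}

\emph{The martingale.} Let $g$ be smooth. Applying \eqref{eq:xi} to the test function $P_{t-s}g$ yields
\begin{equation}\label{eq:duhamel}
\xi_t(g)=\frac1N\sum_iM^i_t-\int_0^tJ_s(\nabla P_{t-s}g)\,ds,\qquad
M^i_s=\sqrt2\int_0^s\nabla P_{t-u}g(X^i_u)\cdot dW^i_u .
\end{equation}
Suppose $\|g\|_\infty\le1$. By It\^o's formula,
\[
M^i_s=P_{t-s}g(X^i_s)-P_tg(X^i_0)+\int_0^sb^i_u\cdot\nabla P_{t-u}g(X^i_u)\,du,
\]
so $|M^i_s|\le C$ by \eqref{eq:heat1}. A continuous martingale bounded by $B$ satisfies the energy inequality $\E\langle M\rangle^k\le k!\,B^{2k}$ \cite{kazamaki}. Thus $\|\langle M^i\rangle_t\|_{L^{r/2}}\le Cr$. The $M^i$ have zero mutual covariation. The Burkholder--Davis--Gundy inequality, whose constant is $O(\sqrt r)$ for continuous martingales, then gives $\|N^{-1}\sum_iM^i_t\|_{L^r}\le Cr/\sqrt N$.

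Combining this with \eqref{eq:flux}, \eqref{eq:duhamel} and \eqref{eq:heat1},
\[
m(t)\le\frac{Cr}{\sqrt N}+C\int_0^t\frac{m(s)}{\sqrt{t-s}}\,ds .
\]
The singular Gr\"onwall lemma gives $m(t)\le Cr/\sqrt N$. The bound on $J_t$ follows from \eqref{eq:flux}.
\end{proof}

\begin{lemma}\label{lem:R}
The bounds \eqref{eq:errors} hold.
\end{lemma}

\begin{proof}
Either $\chi=0$, or $n\ge N$ and Bernstein's inequality applies. In both cases,
\begin{equation}\label{eq:bernstein}
\|\chi(g)\|_{L^r}\le C\Big(\sqrt{\frac rN}\,\|g\|_2+\frac rN\|g\|_\infty\Big).
\end{equation}
We have $\|\mu\|_*\le\sup_\theta|\mu(\phi_\theta)|$. Restricting $\theta$ to a $1/N$-net changes this supremum by at most $C\|\mu\|_{\rm TV}/N$. The first bound in \eqref{eq:errors} therefore follows from Lemma~\ref{lem:noise}, \eqref{eq:bernstein} and \eqref{eq:max}.

\emph{Low frequencies.} Let $Z$ be an independent Gaussian white noise on $\X$. For $u\asymp K^{-2}$, the field $P_{u/2}Z$ has pointwise variance at most $CK^d$, and the kernel bound gives $\|P_uZ\|_\infty\le(CK^d)^{1/r}\|P_{u/2}Z\|_r$. Hence $\E\|\Pi Z\|_\infty^2\le CK^d\log N$. Now
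\[
\|\Pi\xi_t\|_2^2=\E_Z\big[\xi_t(\Pi Z)^2\big],\qquad
\sup_{\|\Delta\psi\|_2\le1}J_t(\nabla\Pi\psi)^2=\E_Z\big[J_t(\nabla\Delta^{-1}\Pi Z)^2\big].
\]
By Minkowski's inequality and Lemma~\ref{lem:noise}, both have $L^{r/2}$ norm at most $CN^{-1}K^d\log^3N=C\lambda$. The same holds for $\|\Pi\chi\|_2^2$, by \eqref{eq:bernstein}.

\emph{High frequencies.} Fix $\theta$, and let $g=(I-\Pi)\phi_\theta$ and $H(u)=\|\nabla P_ug\|_\infty$. By \eqref{eq:heat2}, $\|g\|_2\le CK^{-a}$, and $g=(I-P_{K^{-2}})g_1$ with $\|g_1\|_\infty\le CK^{1-a}$. Also $\|\nabla g\|_\infty\le C$. Thus \eqref{eq:heat1} gives
\[
H(u)\le C\min\{1,\ K^{1-a}u^{-1/2},\ K^{-1-a}u^{-3/2}\},
\]
and so
\[
\int_0^SH\,du\le CK^{-a},\qquad\int_0^SH^2\,du\le CK^{2-2a}\log N .
\]
Formula \eqref{eq:duhamel} extends to this Lipschitz $g$ by approximation. Let $t\ge2$. By Lemma~\ref{lem:noise}, its flux term has $L^r$ norm at most $CK^{-a}N^{-1/2}\log N$. Its martingale term has quadratic variation
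\[
\frac2N\int_0^t(\bar\nu_s+\xi_s)\big(|\nabla P_{t-s}g|^2\big)\,ds .
\]
The part of this integral involving $\bar\nu_s$ is at most $CK^{-2a}$. For $s\le1$ this follows from $H(t-s)\le CK^{-a}$. For $s\ge1$ it follows from $\bar\nu_s\le C$ and $\int_0^\infty\|\nabla P_ug\|_2^2\,du\le\|g\|_2^2$. By Lemma~\ref{lem:noise}, the part involving $\xi_s$ has $L^r$ norm at most
\[
CN^{-1/2}K^{2-2a}\log^2N\le CK^{-2a}\log^2N .
\]
The Burkholder--Davis--Gundy inequality now gives
\[
\|\xi_t(g)\|_{L^r}\le CK^{-a}N^{-1/2}\log^{3/2}N\le C\lambda .
\]
By \eqref{eq:bernstein}, also $\|\chi(g)\|_{L^r}\le C\lambda$. A $1/N$-net in $\theta$ and \eqref{eq:max} give the same bounds for $\|(I-\Pi)\xi_t\|_*$ and $\|(I-\Pi)\chi\|_*$.
\end{proof}

\noindent\textbf{\textit{Proof of Corollary~\ref{cor:stat}.}}
By Theorem~\ref{thm:main} and \eqref{eq:coercive}, it suffices to bound the mean of $\En^\circ$. Let $h=f^\circ-f_\star$, in the notation of Appendix~\ref{app:finite}. Since $(\nu_\star-\nu^\circ)(h)=\KL(\nu^\circ\|\nu_\star)+\KL(\nu_\star\|\nu^\circ)$,
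\[
\En^\circ=\KL(\nu^\circ\|\nu_\star)+(\nu^\circ-\hat\nu)(h)=-\chi(h)-\KL(\nu_\star\|\nu^\circ).
\]
Both densities are bounded above and below, so $\KL(\nu_\star\|\nu^\circ)\ge c\|h-\tau(h)\|_2^2$. Define $\Pi$ with $N=n$. Then
\[
|\chi(h)|\le\|\Pi\chi\|_2\|h-\tau(h)\|_2+2\beta\|(I-\Pi)\chi\|_* .
\]
Hence $\En^\circ\le C\big(\|\Pi\chi\|_2^2+\|(I-\Pi)\chi\|_*\big)$. By Lemma~\ref{lem:R}, its mean is at most $Cn^{-\rho}\log^3n$. \qed

\end{document}
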